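\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{fact}{Fact}

\newcommand{\V}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\e}{\mathbf{e}}

\title{A Short Proof of the Improvement Guarantee\\
for Proximal Policy Optimization in Periodic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\textbf{Problem Definition}:
Sun, Dai, and Shi justify Proximal Policy Optimization (PPO) for inpatient overflow by showing that a policy update changes the long-run average cost by the unclipped PPO objective plus a second-order remainder. The state space is infinite and the costs are unbounded, and their proof rests on the theory of $\V$-uniform ergodicity and on several imported perturbation results.
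\textbf{Methodology/Results}:
We prove the same theorem, under the same hypotheses, in about one page. The only result on Markov chains that we quote is the textbook limit theorem for transition probabilities. The main step is a two-line inequality: for a matrix that commutes with the transition matrix, the drift condition can be applied from the left or from the right, and choosing the side row by row leaves only finitely many entries to control. The rest of the proof is a geometric series.
\textbf{Managerial Implications}:
The guarantee behind conservative policy updates can be verified in full with the tools of a first course in Markov chains.
\end{abstract}

\section{Introduction}

A hospital whose primary ward is full must either keep a patient waiting or place the patient in another ward. \citet{sun2024} model this choice as a time-periodic Markov decision process (MDP) with a long-run average cost, and they optimize it by PPO. Their main theoretical result, Proposition~1 of their paper, explains why a small PPO step works. The change in average cost is $N_1+N_2$, where $N_1$ is the unclipped PPO objective. As the policy ratio approaches one, $N_1$ is of first order and $N_2$ is of second order.

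On a finite state space this is a short computation with the fundamental matrix $Z$ of the current policy. With unbounded queues, the difficulty is to show that $Z$ exists and is bounded in the norm weighted by the Lyapunov function. Indeed, the hypothesis on the new policy is stated in terms of $Z$. The existing proof takes this from \citet{meyn2009}, where it comes at the end of a long development through return times and renewal theory.

\subsection{Paper Overview and Contribution}

We describe the model in Section~\ref{sec:model}, state the theorem in Section~\ref{sec:ppo}, and prove it in Section~\ref{sec:proof}. The proof has three features.

\begin{enumerate}[leftmargin=*]
\item \textbf{Two-sided Use of the Drift Condition}:
Lemma~\ref{lem:key} turns convergence of finitely many transition probabilities into convergence in the weighted operator norm. Positive recurrence and the bound on $Z$ follow together, with no return-time estimate, minorization, change of norm, or spectral theory. This is the main simplification.

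\item \textbf{One Factorization}:
The new stationary distribution, the cost identity, and both decay rates are read off from a single classical matrix factorization. No lemma of \citet{sun2024} or \citet{dai2022} is used.

\item \textbf{Full Strength}:
The Lyapunov function need not have finite sublevel sets, and the identity is proved on the whole original range of updates. The rates hold with the maximum of $|r_{\theta,\eta}-1|$ over actions, where the original statement has the larger sum over actions.
\end{enumerate}

\section{Literature Review}

\subsection{Policy Improvement Bounds}

Writing a cost difference as an expected advantage is the basis of the policy improvement bounds of \citet{kakade2002} and \citet{schulman2015}, which led to PPO \citep{schulman2017}. For finite state spaces, \citet{zhang2021} and \citet{dai2021} give average-reward versions. \citet{dai2022} treat countable state spaces with unbounded costs. \citet{sun2024} add periodicity and action-dependent costs; the daily chain and the comparison~\eqref{eq:ratio} below are theirs. Their argument invokes Lemmas~1, 3, 4, and~5 and Theorem~1 of \citet{dai2022}, together with Theorems~11.3.4, 14.3.7, and~16.1.2 of \citet{meyn2009}.

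The algebra in our Section~\ref{sec:series} is classical. The formula for a perturbed stationary distribution is due to \citet{schweitzer1968}. It was developed in weighted norms by \citet{kartashov1986} and \citet{heidergott2003}, and it also underlies the bound of \citet{dai2022}.

\subsection{Drift Conditions and the Fundamental Matrix}

The conclusion of our Lemma~\ref{lem:Z} is well known; see \citet{popov1977}, \citet{hordijk1992}, and Chapters~15--16 of \citet{meyn2009}. The traditional proof combines a first-entrance last-exit decomposition with Kendall's renewal theorem. The shortest earlier proof we know is that of \citet{hairer2011}, who tune a weighted norm until the chain is a contraction. They assume a minorization on a whole sublevel set of the Lyapunov function. Here that set may be infinite, and the minorization would first have to be derived for a power of the transition matrix. \citet{glynn1996} and \citet{glynn2025} instead bound solutions of Poisson's equation by regeneration.

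Closest to our argument is the Doeblin--Fortet inequality in Lemma~2 of \citet{guibourg2011}, which is essentially the second of the two estimates in our Lemma~\ref{lem:key}. They continue with a compactness hypothesis and a quasi-compactness theorem. We use commutation to pair it with the first estimate, after which nothing further is needed. We have not seen this pairing elsewhere. The methods of the last four papers apply to general state spaces, and several give computable constants, which ours does not.

\section{Model Formulation}
\label{sec:model}

\subsection{Daily Markov Chain}

In the MDP of \citet{sun2024}, each day has $m$ decision epochs. Fix an epoch $h$. Let $\cS$ be the countable set of states at that epoch, and let $\cA(s)$ be the finite set of feasible actions at $s$. The current policy is $\pi_\eta$. The new policy uses $\pi_\theta$ at epoch $h$ and agrees with $\pi_\eta$ at the other epochs. We omit $h$ from the notation.

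\paragraph{Transitions and costs.}
Suppose that action $f$ is taken at $s$ and that $\pi_\eta$ is followed for the next $m-1$ epochs. Let $\tilde p(\cdot\mid s,f)$ be the law of the state one day later, and let $\tilde g(s,f)\ge0$ be the expected cost of that day. Neither depends on $\theta$. Observed once a day, the system is a Markov chain with transition matrix and cost vector
\[
P_\theta(s,s')=\sum_{f\in\cA(s)}\pi_\theta(f\mid s)\,\tilde p(s'\mid s,f),
\qquad
g_\theta(s)=\sum_{f\in\cA(s)}\pi_\theta(f\mid s)\,\tilde g(s,f).
\]
These are $\tilde{\mathbf P}^h_\theta$ and $\tilde{\mathbf g}^h_\theta$ in the original notation. We write $P=P_\eta$ and $g=g_\eta$. As in \citet{sun2024}, only policies with irreducible daily chains are considered. Appendix~\ref{app} shows that this restriction can be dropped for $P_\theta$.

\paragraph{Policy ratio.}
Let $r_{\theta,\eta}(f\mid s)=\pi_\theta(f\mid s)/\pi_\eta(f\mid s)$ and $\delta(s)=\max_{f\in\cA(s)}|r_{\theta,\eta}(f\mid s)-1|$. We measure the update by
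\[
\delta:=\sup_{s\in\cS}\delta(s)\;\le\;
\sup_{s\in\cS}\sum_{f\in\cA(s)}|r_{\theta,\eta}(f\mid s)-1|=:\|\mathbf r_{\theta,\eta}-1\|_\infty .
\]
Since $|\pi_\theta(f\mid s)-\pi_\eta(f\mid s)|\le\delta(s)\pi_\eta(f\mid s)$ and $\tilde p,\tilde g\ge0$,
\begin{equation}
|P_\theta(s,s')-P(s,s')|\le\delta(s)P(s,s'),
\qquad
|g_\theta(s)-g(s)|\le\delta(s)g(s).
\label{eq:ratio}
\end{equation}

\subsection{Stability and Norms}

The hypothesis on the current policy is Assumption~1 of \citet{sun2024}.

\begin{assumption}
\label{ass:drift}
The matrix $P$ is irreducible and aperiodic. There are a function $\V:\cS\to[1,\infty)$, constants $b\in(0,1)$ and $d\ge0$, and a finite set $C\subset\cS$ such that $|g|\le\V$ and
\begin{equation}
P\V\le b\V+d\mathbf 1_C .
\label{eq:drift}
\end{equation}
\end{assumption}

Functions are column vectors, measures are row vectors, $\e$ is the column of ones, and $|\cdot|$ acts entrywise. For a column $u$, a row $\nu$, and a matrix $M$, the $\V$-norms are
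\[
\|u\|=\sup_{s}\frac{|u(s)|}{\V(s)},
\qquad
\|\nu\|=|\nu|\V,
\qquad
\|M\|=\sup_{s}\frac{(|M|\V)(s)}{\V(s)} .
\]
These norms are complete and submultiplicative. Products of factors of finite norm converge absolutely and are therefore associative. By~\eqref{eq:drift}, $\|P\|\le b+d$.

\section{PPO in the Periodic Setting}
\label{sec:ppo}

\subsection{Average Cost Gap}

Let $\mu$ be the stationary distribution of $P$, and put $\Pi=\e\mu$. The average daily cost, the relative value function, and the fundamental matrix of the current policy are
\[
\gamma=\mu g,
\qquad
v=\sum_{n\ge0}(P^ng-\gamma\e),
\qquad
Z=\sum_{n\ge0}(P-\Pi)^n .
\]
Their existence is part of what we prove (Lemma~\ref{lem:Z}). Averaging the advantage function over $f\sim\pi_\theta(\cdot\mid s)$ gives the vector
\[
a=g_\theta-\gamma\e+(P_\theta-I)v .
\]
With $\mu_\theta$ the stationary distribution of $P_\theta$, the unclipped PPO objective and the remainder are
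\[
N_1=\mu a,
\qquad
N_2=(\mu_\theta-\mu)a .
\]

\begin{proposition}[\citealp{sun2024}]
\label{prop:main}
Suppose that Assumption~\ref{ass:drift} holds and that $D:=\|(P_\theta-P)Z\|<1$. Then $P_\theta$ has a unique stationary distribution $\mu_\theta$, and
\begin{equation}
\mu_\theta g_\theta-\mu g=N_1+N_2 .
\label{eq:gap}
\end{equation}
Moreover, with the finite constant $K=(b+d)\|Z\|$, which does not depend on $\theta$,
\begin{equation}
D\le K\delta,
\qquad
|N_1|\le\frac{d}{1-b}\,(\delta+D),
\qquad
|N_2|\le\frac{d}{1-b}\cdot\frac{D(\delta+D)}{1-D}.
\label{eq:bounds}
\end{equation}
In particular, $N_1=O(\|\mathbf r_{\theta,\eta}-1\|_\infty)$ and $N_2=O(\|\mathbf r_{\theta,\eta}-1\|_\infty^2)$ as $\|\mathbf r_{\theta,\eta}-1\|_\infty\to0$.
\end{proposition}

As in the original statement, the sum in~\eqref{eq:gap} presupposes that $N_1$ is finite. By~\eqref{eq:bounds} this is automatic when $\delta<\infty$. In the inpatient model it is automatic even when $\delta=\infty$; see Appendix~\ref{app}.

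\subsection{Improvement Guarantee}

If $\delta\le1/(2K)$, then $D\le1/2$, so the hypothesis on the new policy holds and
\[
\mu_\theta g_\theta-\mu g\le N_1+\frac{2dK(1+K)}{1-b}\,\delta^2 .
\]
Such an update lowers the average cost whenever the right-hand side is negative.

\section{Proof of Proposition~\ref{prop:main}}
\label{sec:proof}

We quote one textbook result \citep[Section~6.4, Theorems~(3) and~(17)]{grimmett2001}.

\begin{fact}
An irreducible stochastic matrix $P$ on a countable set has at most one stationary distribution. If $P$ is also aperiodic, then $P^n(s,s')\to\mu(s')$ for all $s,s'$, where either $\mu=0$ or $\mu$ is the stationary distribution.
\end{fact}

This statement involves no drift condition. It gives no rate, no uniformity in $s$, and no control of unbounded functions. All three will come from the next lemma.

\subsection{The Key Inequality}

\begin{lemma}
\label{lem:key}
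Assume~\eqref{eq:drift}. If $\|M\|<\infty$ and $PM=MP$, then
\[
\|PM\|\le b\|M\|+d\sum_{s,s'\in C}|M(s,s')| .
\]
\end{lemma}

\begin{proof}
Write the product as $PM$ in the rows outside $C$, and as $MP$ in the rows inside $C$:
\begin{align*}
s\notin C:&\qquad (|PM|\V)(s)\le\|M\|\,(P\V)(s)\le b\|M\|\V(s),\\
s\in C:&\qquad (|MP|\V)(s)\le(|M|P\V)(s)\le b\|M\|\V(s)+d\sum_{s'\in C}|M(s,s')| .
\end{align*}
Now divide by $\V(s)\ge1$.
\end{proof}

\subsection{The Current Policy}

\begin{lemma}
\label{lem:Z}
Under Assumption~\ref{ass:drift}, $P$ has a stationary distribution $\mu$ with $\|\mu\|\le d/(1-b)$, and the series defining $Z$ and $v$ converge in norm.
\end{lemma}

\begin{proof}
Let $\mu$ be the limit in the Fact, possibly zero, and let $\Pi=\e\mu$. In either case $P\Pi=\Pi P=\Pi$. Iterating~\eqref{eq:drift} gives $P^n\V\le b^n\V+\frac{d}{1-b}\e$. Hence $\|\mu\|\le d/(1-b)$ by Fatou's lemma, and $\ell:=\limsup_n\|P^n-\Pi\|$ is finite. Lemma~\ref{lem:key} with $M=P^n-\Pi$ gives
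\[
\|P^{n+1}-\Pi\|\le b\|P^n-\Pi\|+d\sum_{s,s'\in C}|P^n(s,s')-\mu(s')| .
\]
The finite sum tends to zero, so $\ell\le b\ell$, and $\ell=0$. Since $P^n\e=\e$, this rules out $\mu=0$. Thus $\Pi^2=\Pi$, and $(P-\Pi)^n=P^n-\Pi$ for $n\ge1$. Some power of $P-\Pi$ therefore has norm below one, and by submultiplicativity $\|P^n-\Pi\|$ decays geometrically.
\end{proof}

Termwise, $Z\e=\e$. Both series telescope when multiplied by $I-P$, which gives
\begin{equation}
Z(I-P)=I-\Pi,
\qquad
(I-P)v=g-\gamma\e .
\label{eq:poisson}
\end{equation}

\subsection{The New Policy}
\label{sec:series}

Put $H=(P_\theta-P)Z$, so that $\|H\|=D<1$. Each row of $P_\theta-P$ sums to zero and, by~\eqref{eq:ratio}, has finite norm. Computing row by row, we get $H\e=0$ and $H(I-P)=P_\theta-P$. The latter says that
\begin{equation}
I-P_\theta=(I-H)(I-P).
\label{eq:factor}
\end{equation}

\paragraph{Stationary distribution.}
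The row $\nu=\sum_{k\ge0}\mu H^k$ has finite norm and satisfies $\nu\e=1$ and $\nu(I-H)=\mu$. By~\eqref{eq:factor}, $\nu=\nu P_\theta$. Its positive part then satisfies $\nu^+\le\nu^+P_\theta$, and equality holds because both sides have the same finite mass. Since $\nu^+\ne0$, irreducibility makes $\nu^+$ positive everywhere. So $\nu$ is the stationary distribution $\mu_\theta$.

\paragraph{Cost identity.}
By~\eqref{eq:factor}, \eqref{eq:poisson}, and $H\e=0$,
\begin{equation}
a=g_\theta-\gamma\e-(I-H)(g-\gamma\e)=g_\theta-(I-H)g .
\label{eq:a}
\end{equation}
Here $g_\theta\ge0$ and $(I-H)g$ has finite norm, so we may multiply by $\mu_\theta$. Since $\mu_\theta(I-H)=\mu$, we obtain $N_1+N_2=\mu_\theta a=\mu_\theta g_\theta-\mu g$, which is~\eqref{eq:gap}.

\paragraph{Decay rates.}
From~\eqref{eq:ratio}, \eqref{eq:a}, $\|g\|\le1$, and the series for $\mu_\theta$,
\[
D\le\delta\|P\|\|Z\|\le K\delta,
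\qquad
\|a\|\le\|g_\theta-g\|+\|Hg\|\le\delta+D,
\qquad
\|\mu_\theta-\mu\|\le\frac{D\|\mu\|}{1-D}.
\]
Since $|N_1|\le\|\mu\|\|a\|$, $|N_2|\le\|\mu_\theta-\mu\|\|a\|$, and $\|\mu\|\le d/(1-b)$, the bounds~\eqref{eq:bounds} follow. \qed

\section{Conclusion}

The improvement guarantee of \citet{sun2024} follows from the textbook limit theorem, one inequality for matrices that commute with $P$, and a geometric series. The update enters the estimates only through~\eqref{eq:ratio}, so the proof applies unchanged to other countable-state MDPs with finite action sets and nonnegative costs that satisfy Assumption~\ref{ass:drift}. As in the original result, the constants depend on $\|Z\|$. Choosing a numerical step size from the guarantee would require a quantitative bound on this norm for the system at hand.

\begin{thebibliography}{99}
\small

\bibitem[Dai and Gluzman(2021)]{dai2021}
Dai JG, Gluzman M (2021) Refined policy improvement bounds for MDPs. arXiv:2107.08068.

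\bibitem[Dai and Gluzman(2022)]{dai2022}
Dai JG, Gluzman M (2022) Queueing network controls via deep reinforcement learning. \emph{Stochastic Systems} 12(1):30--67.

\bibitem[Glynn et~al.(2025)]{glynn2025}
Glynn PW, Lin N, Liu Y (2025) Computable bounds on the solution to Poisson's equation for general Harris chains. arXiv:2504.01703.

\bibitem[Glynn and Meyn(1996)]{glynn1996}
Glynn PW, Meyn SP (1996) A Liapounov bound for solutions of the Poisson equation. \emph{Annals of Probability} 24(2):916--931.

\bibitem[Grimmett and Stirzaker(2001)]{grimmett2001}
Grimmett GR, Stirzaker DR (2001) \emph{Probability and Random Processes}, 3rd ed. (Oxford University Press).

\bibitem[Guibourg et~al.(2011)]{guibourg2011}
Guibourg D, Herv\'e L, Ledoux J (2011) Quasi-compactness of Markov kernels on weighted-supremum spaces and geometrical ergodicity. arXiv:1110.3240.

\bibitem[Hairer and Mattingly(2011)]{hairer2011}
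Hairer M, Mattingly JC (2011) Yet another look at Harris' ergodic theorem for Markov chains. \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI} (Birkh\"auser), 109--117. arXiv:0810.2777.

\bibitem[Heidergott and Hordijk(2003)]{heidergott2003}
Heidergott B, Hordijk A (2003) Taylor series expansions for stationary Markov chains. \emph{Advances in Applied Probability} 35(4):1046--1070.

\bibitem[Hordijk and Spieksma(1992)]{hordijk1992}
Hordijk A, Spieksma F (1992) On ergodicity and recurrence properties of a Markov chain with an application to an open Jackson network. \emph{Advances in Applied Probability} 24(2):343--376.

\bibitem[Kakade and Langford(2002)]{kakade2002}
Kakade S, Langford J (2002) Approximately optimal approximate reinforcement learning. \emph{Proceedings of ICML}, 267--274.

\bibitem[Kartashov(1986)]{kartashov1986}
Kartashov NV (1986) Strongly stable Markov chains. \emph{Journal of Soviet Mathematics} 34:1493--1498.

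\bibitem[Meyn and Tweedie(2009)]{meyn2009}
Meyn SP, Tweedie RL (2009) \emph{Markov Chains and Stochastic Stability}, 2nd ed. (Cambridge University Press).

\bibitem[Popov(1977)]{popov1977}
Popov NN (1977) Conditions for geometric ergodicity of countable Markov chains. \emph{Soviet Mathematics Doklady} 18:676--679.

\bibitem[Schulman et~al.(2015)]{schulman2015}
Schulman J, Levine S, Abbeel P, Jordan M, Moritz P (2015) Trust region policy optimization. \emph{Proceedings of ICML}, 1889--1897.

\bibitem[Schulman et~al.(2017)]{schulman2017}
Schulman J, Wolski F, Dhariwal P, Radford A, Klimov O (2017) Proximal policy optimization algorithms. arXiv:1707.06347.

\bibitem[Schweitzer(1968)]{schweitzer1968}
Schweitzer PJ (1968) Perturbation theory and finite Markov chains. \emph{Journal of Applied Probability} 5(2):401--413.

\bibitem[Sun et~al.(2024)]{sun2024}
Sun J, Dai JG, Shi P (2024) Inpatient overflow management with proximal policy optimization. arXiv:2410.13767, with Technical Companion.

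\bibitem[Zhang and Ross(2021)]{zhang2021}
Zhang Y, Ross KW (2021) On-policy deep reinforcement learning for the average-reward criterion. \emph{Proceedings of ICML}. arXiv:2106.07329.

\end{thebibliography}

\appendix

\section{Two Conventions in the Statement}
\label{app}

Proposition~\ref{prop:main} inherits two conventions from \citet{sun2024}. We check here that neither is a restriction in their model.

\paragraph{Finiteness of the terms.}
In the inpatient model, let $L$ be the total number of beds. Let $q_j$ be the length of queue $j$ in state $s$, and let $c_j$ be its unit holding cost. In each epoch at most $L$ patients are overflowed and at most $L$ depart. The daily overflow cost is therefore bounded. Throughout the day, queue $j$ differs from $q_j$ by at most $2mL$ plus the number of class-$j$ arrivals, whose mean is finite and does not depend on $s$ or $f$. Hence $\tilde g(s,f)-m\sum_jc_jq_j$ is bounded uniformly in $s$ and $f$, and so $g_\theta-g$ is bounded. By~\eqref{eq:a}, $\|a\|<\infty$. Every term in~\eqref{eq:gap} is thus finite, whatever the value of $\delta$.

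\paragraph{Irreducibility of the new chain.}
Suppose that $D<1$, but do not assume that $P_\theta$ is irreducible. The argument of Section~\ref{sec:series} still shows that $\nu^+$ and $\nu^-=\nu^+-\nu$ are invariant. It suffices to show that $P_\theta$ has at most one stationary distribution: then $\nu^\pm$ are multiples of it, and $\nu\e=1$ gives $\nu=\mu_\theta$. If there were two, $P_\theta$ would have two closed communicating classes. The probability $u(s)$ of reaching the first class from $s$ would be bounded and nonconstant, with $(I-P_\theta)u=0$. Since $I-H$ is invertible, \eqref{eq:factor} gives $(I-P)u=0$. Then~\eqref{eq:poisson} gives $u=\Pi u$, so $u$ is constant, a contradiction.

\end{document}
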